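# Dynamics of a multi-layered perceptron with a self-averaging learning rule: exact equations and the optimal basin at small load

Claude

*Autonomous unpublished manuscript*

**Abstract.** — We consider a fully connected layered network storing $M\sim\alpha N$ independent unbiased patterns, with $M$ even. Each neuron is trained separately by a *regular* rule, that is, a symmetric, self-averaging rule with delocalized weights. The width $N$ tends to infinity before the depth. We prove that for every regular rule the main overlap and the variance of the residual overlaps obey a closed recursion. The maximal stability rule is shown to be regular for all $\alpha<2$, and its recursion is computed. At zero temperature and as $\alpha\to0$, the weakest random cue that regular rules can retrieve has overlap asymptotic to $K_*\alpha^{3/2}$, with $K_*\approx7.46$. If the stabilities must be non-negative, the threshold is $K_+\alpha$, with $K_+\approx0.925$.

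**1.** The network of Domany, Meir and Kinzel [1] stores $\alpha N$ random patterns in layers of $N$ binary neurons, each layer being fully connected to the next. For Hebbian couplings its dynamics was solved in [2]. Patrick and Zagrebnov [3] gave a probabilistic derivation and identified the second order parameter as the variance of the *residual overlaps*, the overlaps with the patterns that are not being retrieved.

The Hebbian network fails at $\alpha\approx0.27$, whereas a trained perceptron stores patterns up to $\alpha=2$ [4, 5]. Training for maximal stability was proposed in order to obtain large basins of attraction [6]. These basins are hard to compute, because trained couplings are implicit functions of all the patterns. The first step of the dynamics is known [7], and it can be iterated in extremely diluted networks [8, 9]. For fully connected layers there are non-rigorous solutions for the projection rule [10] and, by Wong [11], for couplings that optimize a performance function.

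We show here that the residual overlaps close the dynamics for every regular learning rule (Theorem 1). No formula for the couplings is needed, and no convexity. The main tool is a central limit theorem that holds simultaneously for all delocalized weight vectors, and hence for a vector that depends on the patterns in an unknown way.

This gives the exact dynamics of the maximally stable network up to its capacity (Theorem 2). It also allows us to optimize the basin over all regular rules (Theorem 3). At small load the best rules are better by a power of $\alpha$ than any regular rule that stores all patterns correctly. Our optimal rule deliberately makes each neuron misclassify a few patterns by a very large margin.

**2.** Layer $t=1,2,\dots$ carries spins $S(t)\in\{\pm1\}^N$ and patterns $\xi^1(t),\dots,\xi^M(t)$. All pattern entries are independent fair signs. Let $X(t)$ be the $M\times N$ matrix whose rows are the patterns, and let $x_j(t)$ be its columns. Limits are taken as $N\to\infty$ with $M/N\to\alpha>0$ and $M$ even.

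We write $|\cdot|$ for the Euclidean norm, $\circ$ for the coordinatewise product, and $y\circ X=\operatorname{diag}(y)X$. The variables $G,G'$ are standard Gaussian. The constants $C,\delta>0$ do not depend on $N$ and may change from line to line.

A *learning rule* $\mathcal W$ assigns to each $M\times N$ sign matrix $B$ a unit vector $\mathcal W(B)\in\mathbb R^N$, possibly random. We require two symmetries: the law of $\mathcal W(B)$ is unchanged when the rows of $B$ are permuted, and $\mathcal W(-B)$ has the law of $-\mathcal W(B)$. Different runs use independent internal randomness. Neuron $i$ of layer $t+1$ has couplings

$$J_i(t+1)=\mathcal W_t\big(x_i(t+1)\circ X(t)\big).\tag{1}$$

Thus it sees the patterns of the preceding layer, each multiplied by its own target. Given the couplings and $S(t)$, the spins $S_i(t+1)$ are drawn independently with means

$$g\big(J_i(t+1)\cdot S(t)\big).\tag{2}$$

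Here $g=\operatorname{sign}$ at zero temperature, with $g(0)=0$, and $g(x)=\tanh\beta x$ otherwise.

For the Hebb rule, $\mathcal W(B)$ is proportional to the sum of the rows of $B$. For the *maximal stability rule* it is the unit vector $w$ maximizing $\min_p(Bw)_p$, provided the maximum is positive. Whenever a prescription is undefined we take a uniform random unit vector.

To define regularity, take independently a uniform sign matrix $X$, a uniform $y\in\{\pm1\}^M$, and a vector $\tau$ of independent signs of mean $\rho$. Put $y'=\tau\circ y$ and

$$w=\mathcal W(y\circ X),\quad w'=\mathcal W(y'\circ X),\quad h=Xw,\quad h'=Xw'.$$

The rule is *regular* if, for every $\rho\in[0,1)$, the following hold in probability.

- **(R1)** $\max_j|w_j|\to0$. The empirical law of the stabilities $y_ph_p$ converges, with its second moment, to the law of a variable $\Delta$.
- **(R2)** $w\cdot w'$ and $h\cdot h'/M$ converge to constants $c(\rho)$ and $d(\rho)$.
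- **(R3)** The conditional law of $(y_1,h_1,h_1')$ given $(X,\tau)$ converges weakly to a law depending only on $\rho$ and $\tau_1$.

These conditions concern two perceptrons with the same inputs and do not involve the dynamics. Let $(Y,H,H')$ have the limit law in (R3), averaged over $\tau_1$. Since the rows are exchangeable, $YH$ has the law of $\Delta$. For odd bounded continuous $f$, set

$$b=E\Delta^2,\quad c_1=\lim_{\rho\to0}\frac{c(\rho)}\rho,\quad d_1=\lim_{\rho\to0}\frac{d(\rho)}\rho,\quad Q(f)=\lim_{\rho\to0}\frac{Ef(H)f(H')}\rho-\big(Ef(\Delta)\big)^2.\tag{3}$$

Section 4 shows that these limits exist.

**3.** The cue $S(1)$ is obtained by multiplying the entries of $\xi^1(1)$ by independent signs of mean $m(1)\in[0,1)$. As in [3], the main overlap, the residual overlaps and their variance are

$$m_N(t)=\frac{\xi^1(t)\cdot S(t)}N,\qquad r_N^p(t)=\frac{\xi^p(t)\cdot S(t)}{\sqrt N},\qquad D_N(t)=\frac1M\sum_{p\ge2}r^p_N(t)^2.\tag{4}$$

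**Theorem 1.** *Let the rules $\mathcal W_t$ be regular. At any temperature and for each fixed $t$,*

$$m_N(t)\to m(t),\qquad D_N(t)\to1+R(t)/\alpha$$

*in probability. Here $R(1)=0$, and the values $(m^+,R^+)$ at layer $t+1$ are obtained from the values $(m,R)$ at layer $t$ as follows. With the quantities (3) of $\mathcal W_t$, and $G$ independent of $\Delta$, put*

$$v=1-m^2-R,\quad \sigma^2=bR+v,\quad \phi(x)=Eg(mx+\sigma G),\quad \chi=\sigma^{-1}E[G\,g(m\Delta+\sigma G)].\tag{5}$$

*Then $v>0$ and*

$$m^+=E\phi(\Delta),\qquad R^+=\chi^2\,(d_1R+c_1v)+Q(\phi).\tag{6}$$

**Theorem 2.** *For $0<\alpha<2$ the maximal stability rule is regular. Let $\kappa>0$ solve $\alpha E(\kappa-G)_+^2=1$, and let $q=\Pr\{G<\kappa\}$. Then $\Delta$ has the law of $\max(G,\kappa)$, and*

$$c_1=\frac{\alpha(E\Delta)^2}{1-\alpha q^2},\qquad d_1=(E\Delta)^2+(1-q)^2c_1,\qquad Q(f)=c_1\big(E[G f(\max(G,\kappa))]\big)^2.\tag{7}$$

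*At zero temperature, $m(t)\to1$ if $m(1)$ is close enough to $1$.*

For the last result put $I(x)=\int_0^xe^{-u^2/2}du$ and

$$c_*=\max_{x>0}\frac{x-I(x)}{x^2},\qquad K_*=\frac1{2c_*}\min_{0<\theta<1}\frac{\pi/2-\theta^2}{\theta(1-\theta^2)},\qquad K_+=\frac{\sqrt{3(\pi-2)}}2.\tag{8}$$

Numerically, $c_*\approx0.203$, $K_*\approx7.46$ and $K_+\approx0.925$.

**Theorem 3.** *Let the temperature be zero.*

*(a) For $K<K_*$ there is $\alpha_0>0$ with the following property. At every load $\alpha$ and for every sequence of regular rules, $m(1)\le K\min(\alpha,\alpha_0)^{3/2}$ implies $m(t)\to0$.*

*(b) For $K>K_*$, $\varepsilon>0$ and all small enough $\alpha$, there is a regular rule which, used in every layer, gives $\liminf_t m(t)\ge1-\varepsilon$ for all $m(1)\ge K\alpha^{3/2}$.*

*(c) If only regular rules with $\Delta\ge0$ almost surely are allowed, then (a) and (b) hold with $K_+$ in place of $K_*$ and the exponent $1$ in place of $3/2$.*

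**4.** We use the Fourier expansion on the cube [12]. Write $f(y)=\sum_A\hat f(A)y^A$, where $y^A=\prod_{p\in A}y_p$. Let $f_k$ be the part of degree $|A|=k$, and let $\|f\|$ be the $L^2$ norm for uniform $y$. Then

$$Ef(y)f(y')=\sum_k\rho^k\|f_k\|^2.\tag{9}$$

For odd $f$ this gives

$$0\le Ef(y)f(y')-\rho\|f_1\|^2\le\rho^3\|f\|^2.\tag{10}$$

Hence, if $\|f\|$ stays bounded and (9) converges for every $\rho\in[0,1)$, then $\|f_1\|^2$ converges to the slope of the limit at $\rho=0$.

Apply this to the conditional means, given $(X,y)$, of $w$, $h/\sqrt M$ and $f(h_1)$, and average over $X$. Expectations converge because $\|X\|_{\rm op}^2/M$ is bounded in $L^2$ and tends to $(1+\alpha^{-1/2})^2$ [13]. It follows that the limits (3) exist and that $c(0)=d(0)=0$. With $W=E[wy^T\mid X]$ and $\|\cdot\|_F$ the Frobenius norm, we have

$$c_1=\lim E\|W\|_F^2,\qquad d_1=\lim M^{-1}E\|XW\|_F^2,\qquad E\Delta=\lim M^{-1}E\operatorname{tr}XW.$$

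The coefficient of $y_1$ in $f(h_1)$ has mean tending to $Ef(\Delta)$, and $\|X\|_F^2=MN$. The Cauchy–Schwarz and Bessel inequalities therefore give

$$\alpha(E\Delta)^2\le c_1\le1,\qquad (E\Delta)^2\le d_1\le b\le(1+\alpha^{-1/2})^2,\qquad Q\ge0.\tag{11}$$

For any bounded continuous $f$, (9) and (R3) also give

$$Ef(H)f(H')=(Ef(H))^2+O(\rho).\tag{12}$$

We now set up the induction in $t$. Given $X(t)$ and $S(t)$, the pairs $(x_i(t+1),S_i(t+1))$ are independent and identically distributed. Their law is described by the *response function*

$$F^{(t+1)}(y)=E\big[g\big(\mathcal W_t(y\circ X(t))\cdot S(t)\big)\,\big|\,X(t),S(t)\big],\tag{13}$$

which is the mean state of a neuron with targets $y$. It is odd and bounded by $1$. For the cue, $F^{(1)}(y)=m(1)y_1$.

Write $F=F^{(t)}$ and $u_p=\hat F(\{p\})$. The induction hypothesis is that, in probability,

$$u_1\to m,\qquad \sum_{p\ge2}u_p^2\to R,\qquad \max_{p\ge2}|u_p|\to0,\qquad \|F_{M-1}\|\to0,\tag{14}$$

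with $v=1-m^2-R>0$. It holds for $t=1$. By conditioning and passing to subsequences, we may assume that $F$ is a deterministic sequence satisfying (14). We drop the index $t$.

Hypothesis (14) implies the two limits in Theorem 1. The first is the law of large numbers. For the second, the vectors $n_j=S_j(\xi_j^p)_{p\ge2}$ are independent, have mean $(u_p)_{p\ge2}$, and satisfy $En_jn_j^T=\mathrm{Id}$. Hence

$$D_N=\frac{M-1}M+\frac1{MN}\sum_{j\ne l}n_j\cdot n_l$$

has mean tending to $1+R/\alpha$ and variance $O(1/N)$. It remains to prove (14) for $F^+=F^{(t+1)}$, with the limits (6).

**5.** The difficulty is that the weights and $S$ both depend on $X$. We separate them by symmetry. Let $\Pi$ be a uniform random signed permutation of the $M$ coordinates, independent of everything else. Let $K_k(z)$ be the average of $z^A$ over all sets with $|A|=k$. Averaging first over the signs and then over the permutation gives

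$$E_\Pi f(\Pi x)f(\Pi x')=\sum_k\|f_k\|^2K_k(x\circ x').\tag{15}$$

**Lemma 1.** *For $z\in\{\pm1\}^M$ put $\epsilon(z)=|\sum_pz_p|/M+M^{-1/2}$. If $l\in\{2,3\}$ and $l\le k\le M-l$, then $|K_k(z)|\le C\epsilon(z)^l$.*

*Proof.* Put $s=\sum z_p$. Since $|K_k|=|K_{M-k}|\le1$, we may assume that $k\le M/2$, $|s|\le M/10$ and $M$ is large. We have $K_0=1$, $K_1=s/M$ and

$$(M-k)K_{k+1}=sK_k-kK_{k-1}.$$

This gives $|K_k|\le C\epsilon^k$ for $k\le4$, and $|K_{k+1}|\le\max(|K_k|,|K_{k-1}|)$ for $k\le M/4$. The claim follows for $k\le M/4$.

For $M/4\le k\le M/2$, the mean of $K_k^2$ over the cube is $\binom Mk^{-1}\le2^{-M/2}$. The function $K_k$ is constant on the slice $\{\sum z_p=s\}$, which has probability at least $e^{-M/10}$. So $K_k(z)$ is exponentially small. ∎

**Lemma 2.** *Let $\|f\|\le1$, with all degrees of $f$ in $[3,M-3]$, and let $|\psi(\Pi)|\le1$. Put $\tilde f(x)=E_\Pi[\psi(\Pi)f(\Pi x)]$. Then, for uniform $x$ and absolute constants $\delta,C$,*

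$$E\exp\big(\delta M|\tilde f(x)|^{4/3}\big)\le C.$$

*Proof.* It suffices to treat real $\psi$ and the upper tail. For $a>0$, let the set $\{\tilde f\ge a\}$ have probability $e^{-\mu}>0$. Take $x,x'$ independent and uniform on this set. Hoeffding's inequality gives $\Pr\{|x\cdot x'|>r\sqrt M\}\le2e^{\mu-r^2/2}$. By Cauchy–Schwarz, (15) and Lemma 1,

$$a^2\le E_\Pi\big(E_xf(\Pi x)\big)^2\le C\,E\,\epsilon(x\circ x')^3\le C\Big(\frac{1+\mu}M\Big)^{3/2}.$$

Thus $\mu\ge\delta Ma^{4/3}-1$. Integrating this tail bound proves the claim, with a smaller $\delta$. ∎

Put $L=F_1+F_{M-1}$. Since $F$ is odd and $M$ is even, all degrees of $F-L$ lie in $[3,M-3]$. Let $U_j$ be independent and uniform on $[-1,1]$, and set

$$Z_j=\operatorname{sign}\big(F(\Pi x_j)-U_j\big)-L(\Pi x_j).$$

Write $E_*$ for the expectation over $(\Pi,U)$ with $X$ fixed. The mean of $Z_j$ given $\Pi$ is $(F-L)(\Pi x_j)$.

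We work on the event that $|x_j\cdot x_l|\le3\sqrt{M\log N}$ for all $j\ne l$, whose probability tends to one. On it, (15) and Lemma 1 give $|E_*Z_jZ_l|\le C(\log N/N)^{3/2}$ for $j\neq l$. Hence

$$E_*(w\cdot Z)^2\le C|w|^2\quad\text{for all }w\in\mathbb R^N.\tag{16}$$

**Lemma 3.** *Let $\mathcal T_N$ be a non-random set of at most $e^{CN}$ pairs $(w,\eta)$. Suppose that $|w|\le C$, that $\max_j|w_j|\le\delta_N\to0$, and that $\eta$ is a function of $\Pi$ with $|\eta|\le1$. Then, in probability with respect to $X$,*

$$\max_{\mathcal T_N}\Big|E_*\big[\eta\,e^{iw\cdot Z}\big]-e^{-v|w|^2/2}E_*\eta\Big|\to0.$$

*Proof.* All estimates below are uniform on $\mathcal T_N$. Put $a_j=w_jZ_j$ and $P(x)=\prod_px_p$. The function $F_{M-1}$ is $P$ times a linear function, so $L$ has bounded fourth moment by Khinchin's inequality. Each $\Pi x_j$ is uniform on the cube. Therefore $E_*\sum a_j^4\to0$.

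We claim that $\sum a_j^2-v|w|^2\to0$ in $L^2(E_*)$. The fluctuation due to $U$ has variance at most $E_*\sum a_j^4$. The mean given $\Pi$ is $\sum w_j^2\Psi(\Pi x_j)$, where $\Psi=1-2FL+L^2$. This function is even and has bounded norm. Its constant term is $1-\|L\|^2$, which tends to $v$. Since $LP$ has only degrees $1$ and $M-1$, the coefficient of $P$ in $\Psi$ is $-E[L^2P]$. Its modulus is at most $2\|F_{M-1}\|$, which tends to zero. The rest of $\Psi$ has degrees in $[2,M-2]$. By (15) and Lemma 1, its contribution has second moment at most $C(\sum w_j^4+\log N/N)$. This proves the claim.

We now use McLeish's product device [14]. Choose $C_1\ge1+\sup|w|^2$. Let $\mathbf 1_j$ be the indicator of $\sum_{l<j}a_l^2\le C_1$, and put $\Phi_j=\prod_{l\le j}(1+ia_l\mathbf 1_l)$. Then

$$|\mathbf 1_j\Phi_{j-1}|\le e^{C_1/2},\qquad |\Phi_N|\le e^{C_1/2}(1+\max|a_j|).$$

For small $a$ we have $e^{ia}=(1+ia)\exp(-a^2/2+O(|a|^3))$. The preceding estimates thus show that $e^{iw\cdot Z}-e^{-v|w|^2/2}\Phi_N\to0$ in $L^1(E_*)$.

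Telescoping, and averaging the $j$-th term over $U_j$, gives

$$E_*[\eta\Phi_N]-E_*\eta=i\,e^{C_1/2}\sum_jw_j\tilde f_j(x_j).\tag{17}$$

Here $\tilde f_j$ is the function of Lemma 2 for $f=F-L$ and $\psi=e^{-C_1/2}\eta\,E_U[\mathbf 1_j\Phi_{j-1}]$. This $\psi$ depends on $X$ only through $x_1,\dots,x_{j-1}$. Applying Lemma 2 column by column, we obtain

$$E\exp\Big(\delta M\sum_j|\tilde f_j(x_j)|^{4/3}\Big)\le C^N.$$

By Markov's inequality and a union bound, with probability tending to one, $\sum_j|\tilde f_j(x_j)|^{4/3}\le C$ on all of $\mathcal T_N$. Hölder's inequality then bounds (17) by $C(\sum w_j^4)^{1/4}$, which tends to zero. ∎

**6.** We can now make the induction step. Let $\bar y$ be an independent copy of $y$, and take the four target vectors

$$y^1=y,\qquad y^2=\tau\circ y,\qquad y^3=\bar y,\qquad y^4=\tau\circ\bar y.$$

Put $w^a=\mathcal W(y^a\circ X)$, $h^a=Xw^a$ and $\Lambda=(y_1^a,h_1^a)_{a\le4}$.

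**Lemma 4.** *The vector $(w^a\cdot S-mh_1^a)_{a\le4}$ is asymptotically independent of $\Lambda$. It converges in law to a centred Gaussian vector with covariances $\lim\,(R\,h^a\cdot h^{a'}/M+v\,w^a\cdot w^{a'})$.*

*Proof.* The matrix $(\Pi y^a)\circ(\Pi X)$ differs from $y^a\circ X$ only by a permutation of rows. So the joint law is unchanged if we replace $X,y^a,h^a$ by $\Pi X,\Pi y^a,\Pi h^a$, *keep the same* $w^a$, and take $S_j=\operatorname{sign}(F(\Pi x_j)-U_j)$.

Let $w$ be a linear combination of the $w^a$ with fixed coefficients, and let $h=Xw$. Then

$$w\cdot S=u_1(\Pi h)_1+\sum_{p\ge2}u_p(\Pi h)_p+\sum_jw_jF_{M-1}(\Pi x_j)+w\cdot Z.\tag{18}$$

In the first term $u_1$ may be replaced by $m$. By (15) and $K_{M-1}=PK_1$, the third term has second moment at most $\|F_{M-1}\|^2\|X\|^2_{\rm op}|w|^2/M$, which tends to zero.

For a Lipschitz function $f$ with $|f|\le1$, take

$$\eta(\Pi)=f\big(((\Pi y^a)_1,(\Pi h^a)_1)_{a\le4}\big)\,\exp\Big(i\sum_{p\ge2}u_p(\Pi h)_p\Big).$$

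For the moment regard $w$, $y^a$ and $h^a/\sqrt M$ as free parameters, with $h$ the given combination of the $h^a$. Restrict them to $|w|\le C$, $\max|w_j|\le\delta_N$ and $|h^a|\le C\sqrt M$. For suitable $\delta_N\to0$, this set contains the actual values with probability tending to one.

The set has an $\varepsilon$-net of $e^{C_\varepsilon N}$ points. Passing to the nearest net point changes $\eta$ by $O(\varepsilon)$ in $L^2(E_*)$, and the same holds for $w\cdot Z$ by (16). Apply Lemma 3 to the net and then let $\varepsilon\to0$. Its conclusion holds uniformly on the whole parameter set, and in particular at the actual values, although these depend on $X$.

It remains to compute $E_*\eta$. Let $\pi$ be the permutation underlying $\Pi$. Averaging over the signs with $p\ge2$ replaces the exponential by $\prod_{p\ge2}\cos(u_ph_{\pi(p)})$. By (R1), the coordinates with $|h_p|>A$ contribute arbitrarily little to $|h|^2/M$ when $A$ is large. Their expected contribution to $\sum u_p^2h_{\pi(p)}^2$ is no larger. For the other coordinates, sampling without replacement gives variance at most $A^4\sum_{p\ge2}u_p^4\to0$. Hence, in probability,

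$$\sum_{p\ge2}u_p^2h_{\pi(p)}^2-R|h|^2/M\to0,\qquad \max_{p\ge2}|u_ph_{\pi(p)}|\to0.$$

The product of cosines is therefore $\exp(-R|h|^2/2M)+o(1)$. By (R1) and (R2), $|h|^2/M$ and $|w|^2$ have constant limits. This gives the stated characteristic function and its factorization. ∎

Since $c(0)=d(0)=0$, the covariance in Lemma 4 splits into the blocks $\{1,2\}$ and $\{3,4\}$. Each block has diagonal entries $\sigma^2>0$ and off-diagonal entry $Rd(\rho)+vc(\rho)$. The two halves of $\Lambda$ are independent given $(X,\tau)$. By (R3), in the limit they are independent given $\tau_1$. The jump of $g$ at zero temperature is harmless, because $\sigma>0$.

First, $u_1^+=E[y_1g(w^1\cdot S)\mid X,S]$. Lemma 4 for $a=1,3$ shows that its first two moments tend to $m^+=E\phi(\Delta)$ and $(m^+)^2$. So $u_1^+\to m^+$.

Next consider

$$\Gamma(\tau)=E\big[g(w^1\cdot S)g(w^2\cdot S)\,\big|\,X,S,\tau\big]=\sum_A\hat F^+(A)^2\,\tau^A.$$

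Lemma 4 gives its first two moments on each of the events $\tau_1=\pm1$. By the independence just noted, its variance on each event tends to zero. So there are constants $\Gamma_\rho(\pm1)$ such that

$$E\big(\Gamma(\tau)-\Gamma_\rho(\tau_1)\big)^2\to0.\tag{19}$$

The remaining limits in (14) follow from (19). At $\rho=0$, Parseval's identity in $\tau$ gives $\sum_{p\ge2}(u_p^+)^4\to0$. At $\rho=1/2$,

$$\tfrac12\|F^+_{M-1}\|^2\le\sum_k2^{-(M-k)}\|F_k^+\|^2=E_\tau[\Gamma(\tau)P(\tau)]\to0,$$

because $|E_\tau[\Gamma_{1/2}(\tau_1)P(\tau)]|\le2^{1-M}$. For general $\rho$, averaging over $\tau$ gives

$$\sum_k\rho^k\|F_k^+\|^2\to E\,g(mH+\sigma G)\,g(mH'+\sigma G').$$

Here $(G,G')$ is a Gaussian pair independent of $(H,H')$, with correlation $r=(Rd(\rho)+vc(\rho))/\sigma^2=O(\rho)$. By the Hermite expansion, the right side equals

$$E\phi(H)\phi(H')+r\,E\phi_1(H)\phi_1(H')+O(r^2),\qquad \phi_1(x)=E[G\,g(mx+\sigma G)].$$

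The function $\phi_1$ is even, so $E\phi_1(H)=\sigma\chi$. By (3), (10) and (12),

$$\|F_1^+\|^2\to(m^+)^2+Q(\phi)+\chi^2(d_1R+c_1v).$$

This is the second equation of (6).

Finally, $F_1^+(y)$ converges in law to $m^+Y+\sqrt{R^+}G$. If $v^+$ were zero, then $\|F^+-F_1^+\|\to0$, and this limit would be bounded by $1$. That would force $R^+=0$ and $|m^+|=1$, which is impossible since $|\phi|<1$. Theorem 1 is proved.

**7.** To prove Theorem 2 we approximate the maximally stable vector by a message passing iteration. This method is taken from [15–17]. Put $\hat X=X/\sqrt N$ and $k(x)=(\kappa-x)_+$. For each of the four target vectors of Section 6, start from an independent standard Gaussian vector $\omega^0$ and $\ell^{-1}=0$, and iterate

$$z^n=\hat X\omega^n-\ell^{n-1},\qquad \ell^n=y\circ k(y\circ z^n),\qquad \omega^{n+1}=\hat X^T\ell^n+\alpha q\,\omega^n.\tag{20}$$

For fair signs with $EYY'=\rho$, and an independent Gaussian pair with $EGG'=c$, define

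$$T_\rho(c)=\alpha E\big[Yk(YG)\,Y'k(Y'G')\big].$$

We use two published results.

*State evolution* ([16]; for rectangular sign matrices, [18], Sect. 2). For finitely many steps, the empirical laws of the coordinates of $(\omega^{n,a})_{n,a}$ and of $(y^a,z^{n,a})_{n,a}$ converge in probability, with their second moments. The limits of $(\omega^{n,a})$ and $(z^{n,a})$ have the same centred Gaussian law, and the latter is independent of the targets. The variables with $n=0$ are independent of all the others. The remaining covariances obey

$$\operatorname{Cov}_{(n+1,a),(l+1,a')}=T_{\rho_{aa'}}\big(\operatorname{Cov}_{(n,a),(l,a')}\big),\qquad \rho_{aa'}=Ey_1^ay_1^{a'}.$$

All variances equal $1$, since $T_1(1)=1$. To apply [18], one runs the four iterations in turn. The non-degeneracy of the covariances assumed there is obtained by adding small independent Gaussian vectors to the iterates. These can then be removed, because $k$ is Lipschitz and $\|\hat X\|_{\rm op}=O(1)$.

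*Restricted singular values* ([19], Theorem II, applied to the non-negative unit vectors). For $\alpha<2$, with probability tending to one,

$$|\hat X^T\ell|\ge\tfrac12\big(1-\sqrt{\alpha/2}\big)|\ell|\quad\text{whenever } y\circ\ell\ge0.\tag{21}$$

We first show that the iteration settles. We have $1/\alpha=Ek(G)^2\ge(1+\kappa^2)q$, so $\alpha q<1$. Gaussian integration by parts gives $|T_\rho'|\le\alpha q$. Hence $T_\rho$ is a contraction of $[-1,1]$. Call its fixed point $c(\rho)$. It equals $0$ for $\rho=0$ and $1$ for $\rho=1$. The second fact shows that

$$|\omega^{n+1}-\omega^n|+|\ell^n-\ell^{n-1}|\le\varepsilon_n\sqrt N$$

with probability tending to one, where $\varepsilon_n\to0$.

Next we identify the limit. By (21) and Gordan's theorem of the alternative, the system $y\circ\hat X\omega\ge\kappa$ is feasible. Let $\omega^*$ be its shortest solution, so that the rule outputs $\omega^*/|\omega^*|$. The Kuhn–Tucker conditions can be written

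$$(1-\alpha q)\omega^*=\hat X^T\ell^*,$$

where $y\circ\ell^*\ge0$, and $\ell_p^*=0$ unless the $p$-th constraint is tight. They give $(1-\alpha q)|\omega^*|^2=\kappa\sum|\ell_p^*|\le\kappa\sqrt M|\ell^*|$. Together with (21), this yields $|\omega^*|,|\ell^*|\le C\sqrt N$.

The vector $\tilde h=z^n+\ell^n$ satisfies $y_p\tilde h_p=\max(y_pz_p^n,\kappa)$, and $\ell_p^n=0$ unless $y_p\tilde h_p=\kappa$. Therefore $(\ell^n-\ell^*)\cdot(\tilde h-\hat X\omega^*)\le0$. Using (20), we get

$$(1-\alpha q)|\omega^n-\omega^*|^2\le(\ell^n-\ell^*)\cdot(\ell^{n-1}-\ell^n)+(\omega^n-\omega^*)\cdot(\omega^n-\omega^{n+1})\le C\varepsilon_nN,$$

with $C$ independent of $n$.

Let $N\to\infty$ and then $n\to\infty$. The empirical law of the coordinates of $\omega^*$ converges, with its second moment, to the standard Gaussian law. Hence $\max|w_j|\to0$. For $a\ne a'$ we obtain $w^a\cdot w^{a'}\to c(\rho_{aa'})$. The empirical law of the rows $(y_p^a,h_p^a)_a$ converges, with second moments, to that of

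$$\big(Y^a,\ Y^a\max(Y^aG^a,\kappa)\big)_{a\le4},$$

where the $G^a$ are independent of the targets and have correlations $c(\rho_{aa'})$. This proves (R1) and (R2).

For (R3), take a bounded continuous $f$ and consider $E[f(y_1,h_1,h_1')\mid X,\tau]$ on each event $\tau_1=\pm1$. Since the rows are exchangeable, its first two moments are expectations of empirical averages over the rows. In the limit the pairs $\{1,2\}$ and $\{3,4\}$ are independent given $\tau_1$, because $c(0)=0$. So the variance on each event tends to zero, which is (R3).

To compute the constants, note that for $c=O(\rho)$ the Hermite expansion gives

$$E\big[Yf(YG)\,Y'f(Y'G')\big]=\rho\,(Ef(G))^2+c\,(E[Gf(G)])^2+O(\rho^3).$$

For $f=k$ the two coefficients are $Ek(G)=E\Delta$ and $E[Gk(G)]=-q$. Thus $c_1=\alpha(E\Delta)^2+\alpha q^2c_1$. The functions $\max(x,\kappa)$ and $f(\max(x,\kappa))$ give the other two formulas in (7).

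Finally, at zero temperature $m^+\ge\sqrt{2/\pi}\,I(\kappa m/\sigma)$ for $m>0$, and $\sigma^2\le(1+b)(1-m^2)$. Hence $1-m^+\le(1-m)/2$ for $m$ near $1$. Theorem 2 is proved.

**8.** We turn to Theorem 3 and begin with the impossibility statements. In this section the constants do not depend on $\alpha$. The argument uses only (6) and (11), and (11) remains true when $\alpha$ is replaced by a smaller number. We may therefore assume that $\alpha$ is small.

If $m=0$ then $m^+=0$. Otherwise define a noise level and a signal-to-noise ratio,

$$V=R+\alpha v\le1,\qquad s=m^2/V.$$

Let $x=\pm m\Delta/\sigma$, with the sign chosen so that $\sqrt{\pi/2}\,|m^+|=EI(x)$. Put $\theta=(Ex)_+/\sqrt s$ and $a=(1+\sqrt\alpha)^2$. By (11),

$$\theta^2\sigma^2\le(E\Delta)^2V\le d_1R+c_1v\le\sigma^2,\qquad Ex^2\le as.$$

In particular $0\le\theta\le1$. Since $\sigma\chi=\sqrt{2/\pi}\,Ee^{-x^2/2}$, equation (6) and Jensen's inequality give $\frac\pi2R^+\ge\theta^2(1-as)$. Also $\frac\pi2(m^+)^2\le as$. Hence

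$$\tfrac\pi2V^+\ge\theta^2+\alpha\big(\tfrac\pi2-\theta^2\big)-as(\theta^2+\alpha).\tag{22}$$

By the definition of $c_*$, we have $I(x)\le x+c_*x_-^2$ for all real $x$, where $x_-=\max(-x,0)$. Moreover $Ex_-^2=Ex^2-Ex_+^2\le(a-\theta^2)s$. Therefore

$$\sqrt{\pi/2}\,|m^+|\le\sqrt s\,\big[\theta+c_*(a-\theta^2)\sqrt s\big].$$

If $\sqrt s\le K\alpha$ with $K<K_*$, this and (22) give, uniformly in $\theta$,

$$\tfrac\pi2\Big(V^+-\frac{(m^+)^2}s\Big)\ge\alpha\Big[\tfrac\pi2-\theta^2-2c_*K\theta(1-\theta^2)-O(\sqrt\alpha)\Big]\ge\delta\alpha.\tag{23}$$

Since $V^+\le1$, it follows that $s^+\le(1-\delta\alpha)s$ for every regular rule. So $m(t)^2\le s(t)\to0$. Initially $s(1)=m(1)^2/[\alpha(1-m(1)^2)]$. Applying the argument with a slightly larger $K$ proves (a).

If $\Delta\ge0$, we have $x\ge0$, and concavity gives $EI(x)\le I(\theta\sqrt s)$. Also $I(z)^2=z^2-z^4/3+O(z^6)$. For $s\le K^2\alpha$, the bracket in (23) can then be replaced by

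$$\tfrac\pi2-\theta^2-K^2\big(\theta^2-\tfrac13\theta^4\big)-O(\sqrt\alpha)\ \ge\ \tfrac\pi2-1-\tfrac23K^2-O(\sqrt\alpha).$$

For $K<K_+$ and small $\alpha$ this is positive, which proves the first half of (c).

We now construct rules that attain these bounds. Let $\lambda$ be a bounded random variable with $E\lambda=\theta$ and $E\lambda^2=1$. The *weighted projection rule* draws a vector $\boldsymbol\lambda$ of $M$ independent copies of $\lambda$ and outputs the direction of $B^T(BB^T)^{-1}\boldsymbol\lambda$. Thus $w$ is proportional to $X^T(XX^T)^{-1}\zeta$, where $\zeta=y\circ\boldsymbol\lambda$ has independent centred entries.

For $\alpha<1$ we have $\|(XX^T)^{-1}\|_{\rm op}=O(1/N)$ and $\operatorname{tr}(XX^T)^{-1}\to\alpha'=\alpha/(1-\alpha)$ in probability [13]. Chebyshev's inequality gives

$$\zeta^T(XX^T)^{-1}\zeta\to\alpha',\qquad \zeta^T(XX^T)^{-1}\zeta'\to\rho\theta^2\alpha',$$

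where $\zeta'$ belongs to the run with targets $y'$. Hence $h=(1+o(1))\zeta/\sqrt{\alpha'}$. Hoeffding's inequality gives $\max|w_j|\to0$. The rule is therefore regular, with

$$\Delta=\lambda/\sqrt{\alpha'},\qquad c_1=\theta^2,\qquad d_1=\theta^2/\alpha',\qquad Q=0.$$

From now on define $V$ and $s$ with $\alpha'$ in place of $\alpha$. For $m>0$, (6) gives

$$\sqrt{\pi/2}\;m^+=EI(\lambda\sqrt s),\qquad \tfrac\pi2V^+\le(1-\alpha')\,\theta^2\big(Ee^{-\lambda^2s/2}\big)^2+\tfrac\pi2\alpha'.\tag{24}$$

Fix $K>K_*$. Let $x_*$ and $\theta$ attain the maximum and the minimum in (8), and put $\lambda_-=x_*/(K\alpha)$. Let $\lambda$ equal $-\lambda_-$ with probability $\nu$, and $\lambda_+$ otherwise. The two moment conditions determine $\nu$ and $\lambda_+$. As $\alpha\to0$, they give $\lambda_+\to\theta$ and $\nu\lambda_-^2\to1-\theta^2$. Put $z=\lambda_+\sqrt s$. Since $|\lambda|\ge\lambda_+$, we have $Ee^{-\lambda^2s/2}\le e^{-z^2/2}$.

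Suppose first that $\sqrt s\ge K\alpha$ and $z\le1$. Then $\lambda_-\sqrt s\ge x_*$. The ratio $(x-I(x))/x$ increases for $x>0$, and $z-I(z)\le z^3/6$. Hence

$$EI(\lambda\sqrt s)\ge\sqrt s\,\big[\theta+c_*\nu\lambda_-^2K\alpha-\lambda_+z^2/6\big]>0.$$

Using $e^{-z^2}\le1-z^2/2$ in (24), we obtain

$$\tfrac\pi2\Big(\frac{(m^+)^2}s-V^+\Big)\ge\alpha\Big[2c_*K\theta(1-\theta^2)-\tfrac\pi2+\theta^2+o(1)\Big]+z^2\Big[\tfrac16\theta^2+o(1)\Big]\ge\delta\alpha.\tag{25}$$

So $s^+\ge(1+\delta\alpha)s$ in this range.

For $z\ge1$, (24) gives $m^+>0$ and

$$(z^+)^2\ge\frac{\lambda_+^2\big(I(z)-\sqrt{2\pi}\,\nu\big)^2}{\theta^2e^{-z^2}+\pi\alpha'/2}.$$

The right side increases with $z$. As $\alpha\to0$ it tends locally uniformly to $I(z)^2e^{z^2}$, which exceeds $z^2$. So for any fixed $z_0\ge1$ and small $\alpha$, we have $z^+\ge(1+\delta)\min(z,z_0)$.

Consequently, once $\sqrt s\ge K\alpha$, the variable $z$ eventually exceeds $z_0$ and stays above it. From then on $m^+\ge\sqrt{2/\pi}\,I(z_0)-2\nu$, which is at least $1-\varepsilon$ for large $z_0$ and small $\alpha$. Initially $s(1)\ge m(1)^2/\alpha'$. Running the construction with a slightly smaller $K$ proves (b).

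For the second half of (c) take $\lambda=1$, the ordinary projection rule. Then $z^2=s$, and the left side of (25) is at least

$$\big[I(z)^2/z^2-e^{-z^2}\big]-\alpha'\big(\tfrac\pi2-1+z^2\big).$$

The bracket is positive for $z>0$ and asymptotic to $2z^2/3$ at zero. For $K>K_+$ and small $\alpha$, the whole expression is thus at least $\delta\alpha$ on $K^2\alpha\le z^2\le1$. The range $z\ge1$ is treated as before, with $\nu=0$. Theorem 3 is proved.

**9.** The equations of [2, 3] are a special case of Theorem 1. In (20) take the constant function $k=\alpha^{-1/2}$ and $q=0$. The iteration then produces the Hebb vector in one step, and state evolution shows that the Hebb rule is regular. One finds

$$\Delta=G+\alpha^{-1/2},\qquad c_1=1,\qquad d_1=b=1+1/\alpha,\qquad Q(\phi)=m^2\chi^2.$$

Thus $R^+=\chi^2D$, where $D=1+R/\alpha$. At zero temperature (6) becomes

$$m^+=\sqrt{2/\pi}\;I\big(m/\sqrt{\alpha D}\big),\qquad D^+=1+\frac2{\pi\alpha}e^{-m^2/(\alpha D)},$$

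which are equations (28) and (32) of [3].

For rules that optimize a performance function, the description by an overlap and one noise parameter is Wong's prediction [11], obtained by the cavity method. We have not compared (7) with his formulas term by term. The contributions here are the proof, the extension to all regular rules, and the optimization in Theorem 3. Lemma 3 is related to the Gaussian equivalence theorems for random features [20], but it allows general response functions on the cube.

Setting $R=0$ in the first equation of (6) gives the one-step map of [7]. In diluted networks this map is iterated, and at small load it retrieves arbitrarily weak cues [8, 9]. Theorem 3(a) shows that with fully connected layers this happens for no regular rule at any positive load. The reason is (11): linear amplification of the main overlap amplifies the residual overlaps at least as much, so a net gain must be nonlinear. With non-negative stabilities the relative gain is of order $s$. Rare large negative stabilities raise it to order $\sqrt s$, because their effect saturates on the main overlap and remains linear on the residual ones. This accounts for the exponent $3/2$.

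Our results concern random cues and separately trained neurons, with $N\to\infty$ taken first. They do not determine the optimal cue at a fixed positive load, and they do not cover recurrent networks.
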